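\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\algo}{\mathcal{A}}
\newcommand{\twostep}{\bar{\mathcal{A}}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\prob}[1]{\mathbf{Pr}\!\left[#1\right]}
\newcommand{\expect}[1]{\mathbf{E}\!\left[#1\right]}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Tight Error Bound\\ for Structured Prediction on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A basic model of structured prediction asks for the binary labels of the $N$ nodes of a square grid, given a noisy copy of each label and a noisy parity on each edge. Globerson, Roughgarden, Sontag and Yildirim showed that if the edge noise $p$ is below $1/39$, then a polynomial-time algorithm has expected Hamming error $O(p^2N)$, which is optimal up to a constant. Their proof classifies and fills in the mislabeled regions, and it reaches $1/39$ through estimates for self-avoiding walks.

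We give a short proof for the same algorithm that works for $p<1/36$. It never examines a mislabeled region. Instead it bounds the probability that exactly one of two random nodes is mislabeled. Two random nodes are joined by two independent row-and-column routes, and this observation replaces the geometric case analysis. The only outside result used in the error analysis is Hoeffding's inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many prediction problems ask for a large number of labels at once. In image segmentation, for example, every pixel must be marked as foreground or background. The evidence about a single pixel may be weak, while the evidence about whether two adjacent pixels agree is strong. One would like to know how accurately all the labels can be recovered by combining the two.

Globerson, Roughgarden, Sontag and Yildirim \cite{GRSY14,GRSY15} answered this question for a square grid with $N$ nodes, in which each pairwise observation is corrupted with probability $p$. Their algorithm finds a labeling that best fits the pairwise observations, and then fixes its global sign by a vote of the node observations. Their main theorem \cite[Theorem~4.1]{GRSY14} says that for $p<1/39$ this algorithm mislabels $O(p^2N)$ nodes in expectation. They also prove a matching lower bound.

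Most of their proof concerns the shape of the mislabeled regions. Regions are sorted into six types, according to the sides of the grid that they touch. A global sign is chosen to exclude one type, the other regions are filled in, and the filled-in sets are shown to be distinct and to have heavily corrupted boundaries. Their areas and their numbers are then bounded by cases. This gives the theorem for $p<1/81$. The range $p<1/39$ also needs bounds on self-avoiding walks and polygons \cite{HW62,MS93} and a numerical value for the connective constant of the square lattice \cite{CJ12}.

The purpose of this paper is to prove the theorem without these steps. We pick two nodes $u,v$ at random and ask whether exactly one of them is mislabeled. The answer does not depend on the global sign, so there is no need to decide which side of a boundary is its inside. If the answer is yes, then $u$ and $v$ are separated by a minimal cut in which at least half of the edges are corrupted. That cut must meet the cross formed by the row of $u$ and the column of $v$. It must also meet the cross formed by the row of $v$ and the column of $u$. \emph{The two crosses are independent}, so a fixed cut with $k$ edges separates $u$ from $v$ with probability at most $k^2/N$, whatever its shape and position. A single union bound over minimal cuts then does the rest.

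The resulting theorem is slightly stronger than the original. It holds for $p<1/36$, it is explicit for every grid size, and the constant in front of $p^2N$ does not depend on the node noise.

\section{Related Work}\label{sec:related}

Several of our ingredients are known. We describe their sources here, along with other approaches to the problem.

{\bf The Original Analysis:} The model, the algorithm and the $\Theta(p^2N)$ rate are due to Globerson et al.\ \cite{GRSY14,GRSY15}, which is the closest earlier work. We keep two ideas from their upper bound. One is to flip a set of labels in order to show that half of its boundary is corrupted. The other is to count boundaries as walks with three choices per step. Our lower bound is their argument, applied one node at a time.

{\bf Contour Arguments:} Union bounds over boundaries go back to Peierls \cite{Peierls36}, and Horiguchi and Morita \cite{HM82} applied them to the Ising model with random signs. Dennis, Kitaev, Landahl and Preskill \cite[Section~V]{DKLP02} analyze the decoding of surface codes by summing over cycles that are at least half corrupted. Our estimate $2^kp^{\lceil k/2\rceil}$ for such a cycle is a crude version of theirs. Using it in place of the estimate $(2ep)^{k/2}$ of \cite{GRSY14} is what makes the connective constant unnecessary.

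{\bf Other Recovery Algorithms:} Foster, Reichman and Sridharan \cite{FRS18} obtain the $p^2N$ rate on grids, including thin ones, from tree decompositions and statistical learning bounds. Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS18} use a multiscale scheme to recover the relative sign of two distant nodes when $p$ is small enough. Measuring accuracy on pairs of nodes, as they do and as we do, is standard in synchronization and in statistical physics. Both works analyze algorithms different from the one studied here.

{\bf Cuts in Grids:} Lemma~\ref{l:cross} below is a form of the edge-isoperimetric inequality for the grid, whose sharp version is due to Bollob\'as and Leader \cite{BL91}. Bounding cuts by routing all pairs of nodes is the canonical path method \cite{JS89}, which with one route per pair gives a bound linear in $k$. We know of no source for squaring that bound by independence, although the step is simple enough to be folklore. The proof of Lemma~\ref{l:count} rederives, for grids, the classical correspondence between minimal cuts and dual cycles \cite[Section~4.6]{Diestel}.

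\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be the $n\times n$ grid graph, where $n\ge3$ and $N=n^2$. Note that $|E|<2N$. We call the unit squares of the grid \emph{cells}. The \emph{faces} of $G$ are the cells and the outside.

{\bf The Model and the Error:} An unknown ground truth $y\in\{-1,+1\}^V$ is observed through noise, with parameters $p,q\in[0,\frac12]$. Each edge is \emph{bad} with probability $p$ and each node is \emph{bad} with probability $q$, all independently. The other edges and nodes are \emph{good}. The observation $X_{uv}$ on an edge is $y_uy_v$ if the edge is good and $-y_uy_v$ if it is bad. The observation $X_v$ at a node is $y_v$ if the node is good and $-y_v$ if it is bad. An algorithm $\algo$ maps the observations $X$ to a labeling, and its error is
\[
e(\algo)=\max_y\ \expect{\,|\{v:\algo(X)_v\ne y_v\}|\,}.
\]

{\bf Cuts and Bonds:} For $S\subseteq V$, the \emph{cut} $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. It \emph{separates} $u$ and $v$ if exactly one of them is in $S$. Since $G$ is connected, this depends only on the edge set $\delta(S)$. Cuts satisfy $\delta(S\sd T)=\delta(S)\sd\delta(T)$, where $\sd$ is symmetric difference. A \emph{bond} is a nonempty cut that contains no other nonempty cut.

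A cut is \emph{bad} if at least half of its edges are bad. If a cut $C$ has $k$ edges, then a union bound over its subsets of size $\lceil k/2\rceil$ gives
\begin{equation}\label{eq:bad}
\prob{C\text{ is bad}}\le 2^kp^{\lceil k/2\rceil}.
\end{equation}

{\bf Hoeffding's Inequality:} A sum of $N$ independent random variables with values in $[-1,1]$ exceeds its mean by at least $t\ge0$ with probability at most $e^{-t^2/(2N)}$ \cite{Hoeffding63}.

\section{Optimal Recovery on the Grid}\label{sec:grid}

This section recalls the algorithm, bounds its error from above, and shows that no algorithm has a better rate.

\subsection{The Algorithm}

The algorithm $\twostep$ of \cite{GRSY14} proceeds as follows.
\begin{enumerate}
\item Using only the edge observations, find a labeling $\Yhat\in\{-1,+1\}^V$ that maximizes the score $\sum_{uv\in E}X_{uv}\Yhat_u\Yhat_v$. Ties may be broken by any rule that ignores the node observations.
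\item Output $-\Yhat$ if $\sum_{v\in V}X_v\Yhat_v<0$, and output $\Yhat$ otherwise.
\end{enumerate}
On a planar graph the first stage takes polynomial time, by weighted matching \cite{Barahona82}. Negating a labeling preserves its score, so the output is also a maximizer.

\subsection{An Upper Bound on the Error}\label{sec:ub}

\begin{theorem}\label{thm:ub}
For every $p_0\in(0,1/36)$ there is a constant $c$ such that, for all $p\le p_0$, $q<1/2$ and $n\ge3$,
\begin{equation}\label{eq:main}
e(\twostep)\le c\,p^2N+128\,p+Ne^{-(1-2q)^2N/8}.
\end{equation}
In particular, if $0<p<1/39$, $q<1/2$ and $N\ge N_0(p,q)$, then $e(\twostep)=O(p^2N)$ with an absolute implied constant.
\end{theorem}

The second statement is the theorem of \cite{GRSY14}. It follows from the first with $p_0=1/39$ and $N_0=\max\{1/p,\ 16\ln(1/p)/(1-2q)^2\}$, for then the last two terms of \eqref{eq:main} total at most $129p^2N$.

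To prove \eqref{eq:main}, fix the ground truth $y$. Let $M$ be the set of nodes that the output mislabels, and let $h=|M|/N$. We must bound $N\,\expect{h}$.

{\bf Analysis of the First Stage:} We first bound the expectation of $2h(1-h)$, which takes the same value whether the output is $\Yhat$ or $-\Yhat$. This quantity is the probability that $\delta(M)$ separates two independent uniformly random nodes. The first lemma charges every separated pair to a bad bond.

\begin{lemma}\label{l:flip}
If $\delta(M)$ separates $u$ and $v$, then some bad bond separates $u$ and $v$.
\end{lemma}

\begin{proof}
Among the cuts that are contained in $\delta(M)$ and separate $u$ and $v$, let $\delta(S)$ have the fewest edges. Suppose that it properly contains a nonempty cut $\delta(T)$. Then $\delta(T)$ and $\delta(S\sd T)=\delta(S)\setminus\delta(T)$ are both smaller, and one of them separates $u$ and $v$ because $S=T\sd(S\sd T)$. This is a contradiction, so $\delta(S)$ is a bond.

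Every edge of $\delta(S)\subseteq\delta(M)$ has exactly one mislabeled endpoint. The output therefore disagrees with the observation on every good edge of $\delta(S)$. If more than half of the edges of $\delta(S)$ were good, negating the output on $S$ would raise its score. Hence $\delta(S)$ is bad.
\end{proof}

The next lemma says that a small cut rarely separates a random pair.

\begin{lemma}[Two Crosses]\label{l:cross}
Let $u,v$ be independent uniformly random nodes. A fixed cut with $k$ edges separates $u$ and $v$ with probability at most $k^2/N$.
\end{lemma}

\begin{proof}
Let $R$ be the union of the row of $u$ and the column of $v$, and let $R'$ be the union of the row of $v$ and the column of $u$. Each is a connected subgraph containing $u$ and $v$, so a separating cut has an edge in each. A given edge lies in $R$ with probability $1/n$. Thus the cut meets $R$ with probability at most $k/n$, and likewise for $R'$. The four coordinates of $u$ and $v$ are independent, so $R$ and $R'$ are independent. The cut therefore meets both with probability at most $k^2/n^2$.
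\end{proof}

It remains to count the bonds.

\begin{lemma}\label{l:count}
There are at most $2N\cdot3^k$ bonds with $k$ edges. No bond has one edge, and at most four have two edges.
\end{lemma}

\begin{proof}
An edge set $C$ is a cut if and only if it contains an even number of sides of every cell. Indeed, a cut meets every cycle evenly. For the converse, assign signs to the nodes along the top row and then down each column, by the rule that the sign changes across an edge exactly when that edge is in $C$. If the rule holds on three sides of a cell, then by parity it holds on the fourth. So it holds on all edges, row by row, and $C$ is the cut between the two signs.

Now let $C$ be a bond with $k$ edges. Start in a face that borders an edge of $C$, choosing the outside if possible. Walk from face to face across unused edges of $C$, and stop on first returning to the start. Every intermediate face is a cell. On entering it the walk has used an odd number of its sides, so the walk can continue. At the end, the used edges meet every cell evenly. They form a nonempty cut, which must be all of $C$.

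The first step of such a walk can be chosen in $2|E|<4N$ ways, and each later step in at most three. This gives at most $4N\cdot3^{k-1}\le2N\cdot3^k$ bonds. Finally, the walk has at least two steps. It has exactly two only if two faces share two edges, and these must be the outside and a corner cell.
\end{proof}

Choose $u$ and $v$ as in Lemma~\ref{l:cross}, independently of the noise. Then
\begin{align}
\expect{2h(1-h)}
&=\prob{\delta(M)\text{ separates }u,v}\notag\\
&\le\sum_{\text{bonds }C}\prob{C\text{ is bad}}\cdot\prob{C\text{ separates }u,v}\label{eq:union}\\
&\le 4\cdot4p\cdot\frac4N+\sum_{k\ge3}2N3^k\cdot2^kp^{\lceil k/2\rceil}\cdot\frac{k^2}{N}\label{eq:plug}\\
&\le\frac{64p}{N}+2Kp^2,\qquad\text{where } K=\sum_{k\ge3}k^2\,6^k\,p_0^{\lceil k/2\rceil-2}.\label{eq:first}
\end{align}
Here \eqref{eq:union} is Lemma~\ref{l:flip} with a union bound, and \eqref{eq:plug} combines Lemma~\ref{l:count}, inequality \eqref{eq:bad} and Lemma~\ref{l:cross}. Line \eqref{eq:first} uses $p\le p_0$ and $\lceil k/2\rceil\ge2$. The constant $K$ is at most $p_0^{-2}\sum_kk^2(6\sqrt{p_0})^k$, which is finite because $p_0<1/36$.

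{\bf Analysis of the Second Stage:} If $h\le3/4$ then $h\le4h(1-h)$. Since $h\le1$ always,
\begin{equation}\label{eq:second}
\expect{h}\le2\,\expect{2h(1-h)}+\prob{h>3/4}.
\end{equation}
Condition on the first stage, which is independent of the node observations. At most one of $\Yhat$ and $-\Yhat$ mislabels more than $3N/4$ nodes. If there is one, call it $W$. It is output only if $\sum_vX_vW_v\ge0$. The terms of this sum are independent signs, and its mean is
\[
(1-2q)\sum_vy_vW_v\le-(1-2q)N/2.
\]
By Hoeffding's inequality, $\prob{h>3/4}\le e^{-(1-2q)^2N/8}$. Substituting this bound and \eqref{eq:first} into \eqref{eq:second}, and multiplying by $N$, gives \eqref{eq:main} with $c=4K$. This proves Theorem~\ref{thm:ub}. \qed

\begin{remark}
The conditions $q<1/2$ and $N\ge N_0(p,q)$ are also assumed in \cite{GRSY14}, where they appear in the analysis of the second stage. Neither can be dropped. If $q=1/2$, then $y$ and $-y$ are indistinguishable. If $N$ and $q>0$ are fixed, then with probability $(1-p)^{|E|}q^N$ all edges are good and all nodes are bad. The output is then $-y$, so the error does not tend to zero with $p$.
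\end{remark}

\subsection{Lower Bound}\label{sec:lb}

For completeness we show that the rate $p^2N$ is optimal for every fixed $q>0$. The idea of using nodes with exactly two bad edges is from \cite{GRSY14}. A version for general degrees appears in \cite{FRS18}.

\begin{theorem}\label{thm:lb}
Every algorithm $\algo$ has $e(\algo)\ge6q\,p^2(1-p)^2(n-2)^2$.
\end{theorem}

\begin{proof}
The worst-case error is at least the average error for a uniformly random $y$. Fix one of the $(n-2)^2$ interior nodes $v$. With probability $6p^2(1-p)^2$, exactly two of the four values $X_{uv}y_u$ at its neighbors $u$ are $+1$. Condition on all observations and all labels except $y_v$, and suppose that this event holds. The edge observations are then equally likely under the two values of $y_v$. So $y_v$ equals $X_v$ with conditional probability $1-q$ and $-X_v$ with conditional probability $q$, and any prediction is wrong with conditional probability at least $q$. Summing over $v$ gives the bound.
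\end{proof}

\section{Extensions}\label{sec:ext}

Globerson et al.\ also discuss other graphs and adversarial noise. We indicate how the proof above applies in these settings.

\subsection{Other Graphs}

Only Lemmas~\ref{l:cross} and~\ref{l:count} use the grid. In any connected graph on $N$ nodes, let $s(C)$ be the number of nodes on the smaller side of a bond $C$. Then $C$ separates a random pair with probability at most $2s(C)/N$. So \eqref{eq:bad}, \eqref{eq:union} and the second-stage analysis give
\[
e(\twostep)\le4\sum_{\text{bonds }C}s(C)\,2^{|C|}p^{\lceil|C|/2\rceil}+Ne^{-(1-2q)^2N/8}.
\]
Suppose that, in some family of graphs, there are $O(Na^k)$ bonds with $k$ edges and $s(C)$ is bounded by a fixed polynomial in $|C|$. Then the sum is $O(pN)$ for $p\le p_0<1/(4a^2)$. These are the two properties used in \cite[Section~5.1]{GRSY14}, stated for bonds in place of filled-in sets.

\subsection{Semi-Random Noise}

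Suppose that the bad edges and nodes are drawn as before, but that an adversary chooses the observations on them. The proof of Lemma~\ref{l:flip} uses only the values observed on good edges, so \eqref{eq:first} still holds.

The node observations may now depend on the first stage, so we argue differently for the vote. Write $\theta=1-2q$. By Hoeffding's inequality, at most $(\frac12-\frac\theta4)N$ nodes are bad, except with probability $e^{-\theta^2N/8}$. The output always agrees with at least $N/2$ node observations. Outside the exceptional event we therefore have $1-h\ge\theta/4$, and so $h\le4h(1-h)/\theta$. Thus \eqref{eq:main} holds with its first two terms divided by $\theta$.

\section{Discussion}

Counting mislabeled nodes requires an inside for every boundary, and near the perimeter of the grid that choice leads to cases. Counting separated pairs treats the two sides of a cut alike. The sign of the output then matters only in the vote, where one tail bound handles it. The threshold $1/36$ also has a direct explanation: each edge of a bond contributes three directions, two states (good or bad), and a factor $\sqrt p$.

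We have not tried to optimize the constants. Our $c$ grows without bound as $p_0$ approaches $1/36$. For $p\le0.017$, a remark in \cite{GRSY14} obtains a much smaller constant for the first stage from computer enumerations of polygons, and we do not rederive it. Sharper counts of bonds can be substituted into \eqref{eq:union} without changing the rest of the proof.

\end{document}
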